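# Flow Density Control with Noised Scores: Entropy Collapse and Sharp Fine-Tuning Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow Density Control (FDC) fine-tunes a flow or diffusion model by mirror ascent, reading the gradient of entropy and KL terms from the model's score. Its guarantees assume errors that are zero or tend to zero. A denoising network, however, gives the score of the model convolved with Gaussian noise of some level $\sigma>0$. We study FDC when this is the only error.

For KL-regularized entropy maximization, with a prior bounded above and below on a compact support, the optimality gap grows at least logarithmically in the sum of the step sizes, whatever the schedule. For priors on $\mathbb R^d$ with an exponential moment, an irrational KL weight, and non-summable steps no larger than the prescribed one, FDC converges to a singular measure unless the prior is Gaussian.

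For the prescribed step, we then determine how long FDC stays accurate in two settings. The first is KL-regularized entropy maximization from a finite mixture of unit-variance Gaussians on the line, whose density has a simple complex zero at the minimal distance $\delta$ from the real axis. As $\sigma\to0$, the total variation error after $K$ rounds has a sharp threshold at $\log K=2\delta^2/\sigma^2$. The second has 1-Lipschitz rewards and a uniform prior on the circle. There the worst-case total variation error after $K\ge2$ rounds has order $\min\{1,K\sigma/\sqrt{\log K}\}$.

## 1 Introduction

Many goals in generative fine-tuning, such as diversity and exploration, are properties of the whole generated distribution. De Santi et al. [1] introduced Flow Density Control to optimize them through a sequence of ordinary reward fine-tuning steps. A central application is entropy maximization with a KL penalty. For this objective, their Theorem 5.1 gives an optimality gap of zero after every round when all computations are exact. Their Theorem 5.2 gives convergence under vanishing bias and technical assumptions that they regard as mild.

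The method scales because the gradient of the first variation of entropy is the negative score, which the model supplies. But a score is obtained from a denoiser by dividing by the noise level, so it is read at a positive noise level. It then belongs to a slightly blurred copy of the model. The algorithm changes the model at all spatial scales and receives almost no feedback on the finest ones. This leads to the following question.

> *How much of the convergence theory of FDC survives when the score is exact, but taken at a small positive noise level?*

**Our approach.** We make every other component exact (Sec. 3). The resulting iteration solves a nonnegative deconvolution problem (Sec. 4). Gaussian convolutions are entire functions, whereas the target of this deconvolution typically has branch points. This mismatch forces the limit to be singular (Sec. 5), and the location of the branch points determines when the failure begins (Sec. 6).

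**Our contributions.**

- An identification of the limit of FDC with noised scores, under a tail assumption and for non-summable steps no larger than the prescribed one (Theorem 1).
- A gap of at least $c\log T-C$ for KL-regularized entropy maximization, where $T$ is the sum of the steps. It holds for every schedule and every prior bounded above and below on a compact support (Theorem 2).
- A rigidity result for that objective. Under the conditions of Theorem 1 and for irrational KL weights, only Gaussian priors avoid a singular limit (Theorem 3).
- Matching upper and lower bounds on the number of accurate rounds at the prescribed step. We obtain the exact exponential constant for equal-variance Gaussian mixtures on the line with a simple nearest zero (Theorem 4), and the exact worst-case order for Lipschitz rewards on the circle with a uniform prior (Theorem 5).

## 2 Background and Notation

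**General notation.** We identify measures with their densities and write $\langle g,\mu\rangle=\int g\,d\mu$. Total variation, $\mathrm{TV}$, takes values in $[0,1]$. We write $S_\sigma\mu=\mu*\mathcal N(0,\sigma^2I)$ and abbreviate $S=S_\sigma$. The density of $\mathcal N(0,v)$ on $\mathbb R$ is $\varphi_v$. Constants $c,C>0$ may change from line to line.

We work on $\mathbb R^d$, except in Theorem 5. There the space is the circle $\mathbb R/2\pi\mathbb Z$, densities are relative to the uniform law, and $S$ acts on periodic functions.

**Scores of flow models.** Let $X_t=tX_1+(1-t)X_0$, where $X_1\sim p$ and $X_0$ is an independent standard Gaussian. If $u_t$ is the flow-matching velocity, the score of $X_t$ is $(tu_t(x)-x)/(1-t)$. This formula requires $t<1$. Since $X_t/t=X_1+\sigma X_0$ with $\sigma=(1-t)/t$, rescaling it gives $\nabla\log S_\sigma p$. We call this the *noised score*. A perfectly trained diffusion model supplies the same quantity.

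**Flow Density Control.** FDC starts from the pre-trained density $p_0$. In round $k$ it maximizes $\langle g_k,p\rangle-\gamma_k^{-1}\mathrm{KL}(p\|p_k)$, where $g_k$ is the first variation of the objective at $p_k$. A solver such as Adjoint Matching [3] needs only $\nabla g_k$. The exact solution is $p_{k+1}\propto p_ke^{\gamma_kg_k}$.

Suppose the objective is $L$-smooth and $l$-strongly concave relative to entropy. Then [1, Theorem 5.1] prescribes $\gamma_k=1/L$ and bounds the gap after $K$ rounds by $(L-l)\mathrm{KL}(p^*\|p_0)/K$, where $p^*$ is the optimizer.

## 3 Formal Problem: Generative Optimization with Noised Scores

Let $\mathcal H$ denote differential entropy. For a reward $r$ and $a\in[0,1]$, consider

$$\mathcal G(p)=\langle r,p\rangle+(1-a)\mathcal H(p)-a\,\mathrm{KL}(p\|p_0),\qquad p\ll p_0. \tag{1}$$

Up to scaling, the exploration objective $\mathcal H-\alpha\,\mathrm{KL}$ of [1] is the case $r=0$, $a=\alpha/(1+\alpha)$. The objective of [2] is the case $r=0$, $a=0$. Let $\Omega$ be the closed support of $p_0$.

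**Assumption 1.** The reward is continuous, and one of the following holds:

- $\Omega$ is compact.
- $a>0$, $r$ is bounded, and $\int e^{c|x|}p_0(x)\,dx<\infty$ for some $c>0$.

The optimizer is then $p^*\propto e^rp_0^a\mathbf 1_{\{p_0>0\}}$, and the optimality gap of $p$ is $\mathrm{KL}(p\|p^*)$. Here $L=l=1$, so the prescribed step is $\gamma_k=1$. With this step, exact FDC returns $p^*$ after every round.

We replace the scores of $p_k$ and $p_0$ by their noised scores and keep the solver exact.

> **FDC with noised scores**
> $$p_{k+1}\propto p_k\Big(\frac{h}{Sp_k}\Big)^{\gamma_k},\qquad h:=e^r(Sp_0)^a,\qquad T_K:=\sum_{k<K}\gamma_k. \tag{2}$$

## 4 Algorithm: What FDC Computes

Dropping the normalization in (2) gives

$$\mu_0=p_0,\qquad \mu_{k+1}=\mu_k\,(h/S\mu_k)^{\gamma_k},$$

and $p_k$ is $\mu_k$ divided by its mass. For $\gamma_k=1$, this is the classical ratio method for deconvolution [7, 8]. Define

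$$E(\mu)=\tfrac12\langle S\mu,\mu\rangle-\langle h,\mu\rangle,\qquad B(\nu,\mu)=\int h\Big(\nu\log\frac\nu\mu-\nu+\mu\Big).$$

The energy $E$ is strictly convex, because the Gaussian kernel has a positive Fourier transform. The next lemma adapts Eggermont's analysis of multiplicative algorithms [9].

**Lemma 1.** Suppose Assumption 1 holds and $\gamma_k\in(0,1]$. Then the iterates have finite mass, $E(\mu_k)$ is non-increasing, and every finite measure $\nu\ll p_0$ satisfies

$$B(\nu,\mu_{k+1})+2E(\mu_{k+1})\le B(\nu,\mu_k)+2E(\mu_k)+\gamma_k\big(E(\nu)-E(\mu_k)\big). \tag{3}$$

> **Theorem 1 (Limit of FDC).** Suppose Assumption 1 holds, $\gamma_k\in(0,1]$ and $T_K\to\infty$. Then $\mu_k$ converges weakly to the unique minimizer $\mu_\infty\ne0$ of $E$ over finite nonnegative measures on $\Omega$. Hence $p_k$ converges weakly to its normalization $p_\infty$. The minimizer is characterized by
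> $$f:=S\mu_\infty-h\ge0\ \text{ on }\Omega,\qquad \langle f,\mu_\infty\rangle=0. \tag{4}$$

The iteration therefore converges. We next show that its limit can have an infinite gap for (1).

## 5 Lower Bounds for Entropy Maximization

**Compact setting.** The technical assumptions of [1, Appendix C] concern compactly supported models with bounded log-densities. For such priors we prove a lower bound that covers many variants of FDC.

> **Theorem 2 (Divergence for every schedule).** Let $r=0$ and $a\in[0,1)$. Suppose $\Omega$ is compact and $p_0$ is bounded above and away from zero on $\Omega$. Fix $0<\sigma\le\bar\sigma<\infty$. There are $c,C>0$, depending only on $p_0,a,\sigma,\bar\sigma$, with the following property. Take any $\gamma_k\ge0$, any $\sigma_k\in[\sigma,\bar\sigma]$ and any probability measures $q_k$ on $\Omega$, and let
> $$p_K\propto p_0\exp\sum_{k<K}\gamma_k\big(a\log S_{\sigma_k}p_0-\log S_{\sigma_k}q_k\big).$$
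> If $T_K\ge1$, then
> $$\mathcal G(p^*)-\mathcal G(p_K)\ge c\log T_K-C.$$
> If $\Omega$ is also convex, the gap is at most $d\log T_K+C$.

Iteration (2) is the case $q_k=p_k$, $\sigma_k=\sigma$. The theorem also covers adaptive steps, averages over noise levels, and scores of stale models, averaged models or empirical measures.

The Robbins–Monro rule in [1, Theorem 5.2] requires $T_K\to\infty$. With noised scores, that requirement alone sends the gap to infinity. This does not contradict the theorem. It shows that its hypothesis of log-densities precompact in $L_\infty$ fails on every instance covered by Theorem 2.

**General setting.** The proof of Theorem 2 uses the bounded support, but collapse also occurs for smooth priors with full support.

> **Theorem 3 (Singular limits).** Let $r=0$ and $\sigma>0$, and assume the conditions of Theorem 1.
>
> (a) Let $a\in(0,1)$ be irrational. If $p_0=\mathcal N(m,\Sigma)$, then $p_\infty=\mathcal N\big(m,(\Sigma+(1-a)\sigma^2I)/a\big)$. For every other $p_0$, the limit is supported on a Lebesgue-null set, which is discrete if $d=1$. In that case $\mathrm{TV}(p_K,p^*)\to1$ and $\mathrm{KL}(p_K\|p^*)\to\infty$.
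>
> (b) If $a=0$ and $\Omega=[0,1]^d$, then $p_\infty$ is supported on a finite grid.

In case (b), entropy maximization converges to a model that generates only finitely many designs.

## 6 Sharp Horizons in Illustrative Settings

We now ask how small $\sigma$ must be for $K$ rounds to be accurate. Throughout this section, $\gamma_k=1$.

**Exploration from a Gaussian mixture.** Let $p_0=\sum_{j=1}^nw_j\mathcal N(m_j,1)$ on $\mathbb R$, with positive weights and $n\ge2$ distinct means. This density extends to an entire function. Put

$$\delta=\min\{|\operatorname{Im}z|:p_0(z)=0\}>0.$$

> **Theorem 4 (Sharp threshold).** Let $r=0$ and $a\in(0,1)$. Suppose some zero attaining $\delta$ is simple. Let $\sigma\to0$, and let $K=K(\sigma)\ge1$ satisfy $\sigma^2\log K\to A\in[0,\infty]$.
>
> (a) If $A<2\delta^2$, then $\mathrm{TV}(p_K,p^*)\to0$.
>
> (b) If $A>2\delta^2$, then $\liminf\mathrm{TV}(p_K,p^*)>0$.
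>
> (c) If $A=\infty$, then $\mathrm{TV}(p_K,p^*)\to1$.
>
> (d) For every $A$, $\mathrm{TV}(Sp_K,p^*)\to0$.

For two components whose means are $\Delta$ apart, all zeros are simple and $\delta=\pi/\Delta$. The threshold is then

$$\log K=\frac{2\pi^2}{\Delta^2\sigma^2},$$

whatever the mixture weights and the value of $a\in(0,1)$.

Part (d) shows that the failure occurs at fine scales. Adding the noise back to the output repairs it in this setting. For the same reason, samples from the noised model do not reveal it.

A linear heuristic suggests the constant. The target has amplitude about $e^{-\delta\xi}$ at frequency $\xi$, and $K$ rounds amplify this by about $\min\{K,e^{\sigma^2\xi^2/2}\}$. At high frequencies, the product first reaches one when $\xi=2\delta/\sigma^2$ and $K=e^{2\delta^2/\sigma^2}$. Appendix D proves the threshold for the nonlinear iteration.

**Optimization of Lipschitz rewards.** For rough rewards the horizon is much shorter. With a uniform prior on the circle, the first round of (2) returns $p^*$ exactly, so all the error below comes from continuing.

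> **Theorem 5 (Worst-case error).** Let $p_0$ be uniform on the circle, $a\in[0,1]$, $0<\sigma\le1$ and $K\ge2$. For absolute constants $c,C>0$,
> $$c\min\Big\{1,\frac{K\sigma}{\sqrt{\log K}}\Big\}\le\sup_{r\text{ 1-Lipschitz}}\mathrm{TV}(p_K,p^*)\le C\min\Big\{1,\frac{K\sigma}{\sqrt{\log K}}\Big\}.$$

The error thus vanishes uniformly over these rewards exactly when $\sigma=o(\sqrt{\log K}/K)$. By Pinsker's inequality, the lower bounds of Theorems 4 and 5 also give lower bounds on the optimality gap.

## 7 Related Works

**Entropy maximization by fine-tuning.** The guarantees in [1, 2] require exact gradients or vanishing bias. We study a specific error that does not vanish. Flow Expander [4] applies entropy rewards to the noised states of the generative process. That is a different update, which our theorems do not cover.

**Limits of entropic mirror descent.** Aguirre and Ostrovskii [5] show that the $1/K$ rate for entropy-smooth convex problems cannot be accelerated by first-order methods in high dimension. Vansover-Hager et al. [6] study sensitivity to initialization. Our objectives are perfectly conditioned, and their failure comes entirely from the score estimator.

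**Deconvolution and kernelized birth–death dynamics.** The ratio iteration goes back to Gold [7] and to Daube-Witherspoon and Muehllehner [8]. Lemma 1 and Theorem 1 transfer its convergence theory [9] to our setting and serve as tools.

A continuous-time analogue of (2) appears, together with Langevin diffusion, in the particle sampler of Lu, Lu and Nolen [10]. The closest analysis we know is that of Lu, Slepčev and Wang [11], who study a related kernelization with a gradient-flow structure. They prove convergence to the unsmoothed dynamics on fixed time intervals on the torus, and bound the bias of minimizers in Wasserstein distance. For (2), Theorems 4 and 5 let the horizon grow as $\sigma\to0$ and locate the end of accuracy in total variation.

**Discreteness from analyticity.** The use of an analytic optimality condition to prove discrete support is familiar from Smith's work on channel capacity [12]. Finite support of energy minimizers for kernels such as the Gaussian on an interval appears in Chakrabarty and Samorodnitsky [13]. Theorem 3(b) combines this fact with Theorem 1. Gyllenberg and Meszéna [14] prove a related fragility of continuous coexistence in ecology. To our knowledge, Theorems 2, 3(a), 4 and 5 are new.

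## 8 Conclusion

The guarantees of FDC cannot be extended to scores taken at a fixed positive noise level, however small. In our two illustrative settings, what remains is a finite horizon. It is exponential in $\sigma^{-2}$ for the Gaussian mixtures of Theorem 4, and nearly linear in $\sigma^{-1}$ for worst-case Lipschitz rewards.

These results concern an exact solver and exact noised scores. A network of limited capacity may suppress the fine structure, and we make no claim that collapse occurred in the short runs reported in [1]. The sharp horizons are proved in one dimension and for the prescribed step. The critical case $A=2\delta^2$ remains open.

## A Proofs for Lemma 1 and Theorem 1

**Mass and tightness.** Partition $\mathbb R^d$ into cubes $Q$ of side $\sigma$. On the circle, use equal arcs of length between $\sigma/2$ and $\sigma$. For $x\in Q$ we have $S\mu(x)\ge\mu(Q)/(C_d|Q|)$, where $C_d$ depends only on $d$.

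Let $h_Q=\sup_{Q\cap\Omega}h$, with $h_Q=0$ if the intersection is empty. For $\rho=h/S\mu_k$, it follows that $\int_Q\rho\,d\mu_k\le C_d|Q|h_Q$. Since $\rho^\gamma\le1-\gamma+\gamma\rho$ for $\gamma\in(0,1]$, induction gives

$$\mu_k(Q)\le p_0(Q)+C_d|Q|h_Q\qquad\text{for all }k. \tag{5}$$

The right side is summable over $Q$. This is clear if $\Omega$ is compact. Otherwise the exponential moment gives $Sp_0(x)\le Ce^{-c|x|}$, so $h$ decays exponentially. Thus $(\mu_k)$ has bounded mass and is tight, and $h$ is bounded on $\Omega$.

**Proof of Lemma 1.** Write $\mu=\mu_k$, $\gamma=\gamma_k$ and $\zeta=\rho^\gamma-1$, so that $\mu_{k+1}-\mu=\zeta\mu$. We have $\zeta^2\le(\rho-1)\zeta\le(\rho-1)^2$. Put

$$I=\int(\rho-1)\zeta\,S\mu\,d\mu.$$

Then $0\le I\le\int(h\rho+S\mu)\,d\mu<\infty$. The kernel is symmetric and nonnegative, and $2\zeta(x)\zeta(y)\le\zeta(x)^2+\zeta(y)^2$. Hence

$$\langle S(\zeta\mu),\zeta\mu\rangle\le\int\zeta^2S\mu\,d\mu\le I.$$

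Also $\langle S\mu-h,\zeta\mu\rangle=-I$. Expanding the quadratic gives $E(\mu_{k+1})\le E(\mu)-I/2$.

Passing from $\mu$ to $\mu_{k+1}$ changes the integrand of $B(\nu,\cdot)$ by $-\gamma h\nu\log\rho+h\zeta\mu$. Pointwise,

$$-h\log\rho\le S\mu-h,$$
$$h\zeta=\zeta S\mu+(\rho-1)\zeta S\mu\le\gamma(h-S\mu)+(\rho-1)\zeta S\mu.$$

Therefore

$$B(\nu,\mu_{k+1})\le B(\nu,\mu)+\gamma\langle S\mu-h,\nu-\mu\rangle+I.$$

By convexity, the inner product is at most $E(\nu)-E(\mu)$. Together with $I\le2(E(\mu)-E(\mu_{k+1}))$, this proves (3). ∎

**Proof of Theorem 1.** The sequence $E(\mu_k)$ is non-increasing, and it is bounded below by (5). If $\nu/p_0$ is bounded, then $B(\nu,p_0)<\infty$. Summing (3) and dividing by $T_K$ gives $\lim_kE(\mu_k)\le E(\nu)$.

Such $\nu$ are weakly dense among finite nonnegative measures on $\Omega$, because each Dirac mass is a limit of normalized restrictions of $p_0$ to small balls. The functional $E$ is weakly continuous, since the kernel and $h|_\Omega$ are bounded and continuous. So every limit point of $(\mu_k)$ minimizes $E$. Tightness and strict convexity give convergence to the unique minimizer.

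This minimizer is nonzero because $E(\varepsilon p_0)<0$ for small $\varepsilon>0$. Adding a Dirac mass to it, and rescaling it, yield the two conditions in (4). They are sufficient by convexity. ∎

**A stability estimate.** Let $\gamma_k=1$ and $\varepsilon=\sup|S\nu-h|$. Convexity gives $E(\nu)-E(\mu_k)\le\varepsilon\|\nu-\mu_k\|_1$. Sum (3) over $1\le k<K$ and use $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. This yields

$$\int h(\sqrt\nu-\sqrt{\mu_K})^2\le B(\nu,\mu_1)+2\big(E(\mu_1)-E(\nu)\big)+(K+1)\varepsilon\max_{1\le k\le K}\|\nu-\mu_k\|_1. \tag{6}$$

## B Proof for Theorem 2

Write $T=T_K$. Then $p_K\propto p_0e^{Tg}$, where $g$ is a convex combination of functions $a\log S_sp_0-\log S_sq$ with $s\in[\sigma,\bar\sigma]$ and $q$ a probability measure on $\Omega$. All constants below are uniform over such $g$.

**The function $g$ is nonconstant along lines.** Let $D=\operatorname{diam}\Omega$, let $x\in\Omega$, and put $\psi(z)=g(x+ze_1)$. Since $a<1$, we can choose $R\ge D$ with

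$$(R-D)^2-a(R+D)^2-D^2\ge1.$$

Distances from $x+Re_1$ to points of $\Omega$ lie in $[R-D,R+D]$. Distances from $x$ lie in $[0,D]$. Inserting these bounds into the Gaussian kernel gives

$$\psi(R)-\psi(0)\ge1/(2\bar\sigma^2). \tag{7}$$

**The function $g$ is anti-concentrated.** Choose $b>0$ small, and consider the rectangle $|\operatorname{Re}z|<R+1$, $|\operatorname{Im}z|<b$. There, the Gaussian integrand defining $S_sq(x+ze_1)$ has argument in $(-\pi/3,\pi/3)$, and its modulus is bounded above and away from zero. So all the functions $\psi$ are analytic and uniformly bounded on this rectangle.

We claim that there is an integer $m$ such that

$$\max_{1\le j\le m}|\psi^{(j)}(z)|\ge1/m\qquad\text{for all }\psi\text{ and all }z\in[-R,R].$$

Otherwise, Montel's theorem gives a limit of such functions whose derivatives all vanish at one point. That limit is constant, contradicting (7).

Cauchy's estimates bound the first $m+1$ derivatives uniformly. Hence $[-R,R]$ splits into boundedly many intervals, on each of which one derivative of order $1\le j\le m$ has modulus at least $1/(2m)$.

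We use the standard sublevel estimate [15]: if $|\psi^{(j)}|\ge\lambda$ on an interval, then $\{|\psi-y|\le\varepsilon\}$ has length at most $C_j(\varepsilon/\lambda)^{1/j}$ in that interval. By Fubini's theorem and boundedness of $p_0$,

$$p_0(|g-y|\le\varepsilon)\le C\varepsilon^{1/m}\qquad(y\in\mathbb R,\ 0<\varepsilon\le1).$$

**Conclusion.** The variable $Y=\log(p_K/p_0)$ equals $Tg$ plus a constant. Under $p_0$, it falls in any unit interval with probability at most $CT^{-1/m}$. Therefore

$$p_K(Y\le y)=\int_{\{Y\le y\}}e^Y\,dp_0\le\sum_{j\ge0}e^{y-j}CT^{-1/m}\le2Ce^yT^{-1/m}.$$

Integrating this tail bound gives

$$\mathrm{KL}(p_K\|p_0)=\mathbb E_{p_K}Y\ge\frac1m\log T-\log(2C)-1.$$

Since $\log(p_0/p^*)$ is bounded on $\Omega$, the lower bound follows.

Finally, $g$ is uniformly Lipschitz on $\Omega$. If $\Omega$ is convex, shrink it by the factor $1/T$ toward a maximizer of $g$. Integrating over the shrunken set gives $\int p_0e^{T(g-\max_\Omega g)}\ge cT^{-d}$. Thus $p_K\le CT^d$, which gives the upper bound. ∎

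## C Proof for Theorem 3

**(a)** If $p_0$ is Gaussian, then $h$ is a multiple of $\mathcal N(m,(\Sigma+\sigma^2I)/a)$. A multiple of the stated limit therefore solves $S\mu=h$, and so satisfies (4).

In general, $f=S\mu_\infty-(Sp_0)^a$ is real-analytic on $\mathbb R^d$. Suppose $f\not\equiv0$. Its zero set is then Lebesgue-null, and discrete if $d=1$. By (4), this set carries $\mu_\infty$. The claims about TV and KL follow from their weak lower semicontinuity.

It remains to show that $f\equiv0$ forces $p_0$ to be Gaussian. Restrict $S\mu_\infty$ and $Sp_0$ to any real line. The restrictions extend to entire functions $U$ and $P$, with $|P(z)|\le Ce^{C|z|^2}$. Since $U=P^a$ on the real axis,

$$U'/U=aP'/P$$

as meromorphic functions. At a zero of $P$ of order $n\ge1$, comparing residues shows that $an$ is an integer. This is impossible for irrational $a$, so $P$ has no zeros.

By Hadamard's factorization theorem, $P$ is the exponential of a polynomial of degree at most two. Thus every third directional derivative of $\log Sp_0$ vanishes, and $Sp_0$ is a Gaussian density. Dividing characteristic functions shows that $p_0$ is Gaussian.

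**(b)** Here $h=1$. Let $\lambda$ be the minimizer for $d=1$. The analytic function $S\lambda-1$ tends to $-1$ at infinity, so it has finitely many zeros in $[0,1]$. By (4), $\lambda$ has finite support.

The product measure satisfies $S(\lambda^{\otimes d})(x)=\prod_iS\lambda(x_i)\ge1$ on the cube, with equality on its support. By (4), it is the minimizer in dimension $d$. ∎

## D Proof for Theorem 4

Throughout this appendix, $\sigma$ is small and constants do not depend on $\sigma$ or $K$.

### D.1 Preliminaries

Put $v=1+\sigma^2$. Then

$$Sp_0=\varphi_vZ_\sigma,\qquad Z_\sigma(z)=\sum_jw_je^{(m_jz-m_j^2/2)/v}.$$

When $|\operatorname{Re}z|$ is large, one term dominates this sum. So all zeros lie in a fixed vertical strip. Also $Z_\sigma\to Z_0$ locally uniformly. Two facts follow.

- For each $b<\delta$, the function $h=(Sp_0)^a$ is eventually analytic near the strip $|\operatorname{Im}z|\le b$, and uniformly bounded on it.
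- Let $z_0=x_0+i\delta$ be a simple zero of $p_0$. By Hurwitz's theorem, $Sp_0$ has a simple zero $z_\sigma\to z_0$, and no other zero in a fixed neighborhood of $z_0$.

On $\mathbb R$, the function $h$ is uniformly Lipschitz and $h(x)\le Ce^{-cx^2}$. By (5), the measures $\mu_k$ and $\mu_\infty$ have bounded mass and are tight, uniformly in $k$ and $\sigma$.

### D.2 Accuracy below the threshold

**Lemma 2 (Approximate deconvolution).** Fix $b,M>0$ and $\theta\in(0,1)$. Let $u$ be positive on $\mathbb R$ and analytic near $|\operatorname{Im}z|\le b$. Suppose that

$$|u(x+z)|\le u(x)e^{M|\operatorname{Re}z|}\qquad(x\in\mathbb R,\ |\operatorname{Im}z|\le b).$$

As $\tau\to0$, there are real functions $W$ such that

$$\sup_{\mathbb R}|W/u-1|=o(1),\qquad |S_\tau W-u|\le Cu\,e^{-2\theta b^2/\tau^2}.$$

Both bounds are uniform over such $u$.

*Proof.* Let $\lambda=1-\tau^2\ge1/2$, and define

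$$g_\xi(y)=\frac{e^{i\xi y-y^2/2}}{2\pi},\qquad \tilde g_\xi(y)=\frac{e^{-\xi^2/2-(y-i\xi)^2/(2\lambda)}}{2\pi\sqrt\lambda}.$$

Gaussian convolution gives $S_\tau\tilde g_\xi=g_\xi$. In the integrals defining $u*g_\xi$ and $u*\tilde g_\xi$, shift the contour to $\operatorname{Im}y=b\operatorname{sgn}\xi$. This gives

$$|u*g_\xi|\le Cu\,e^{-b|\xi|},\qquad |u*\tilde g_\xi|\le Cu\,e^{(\tau^2\xi^2/2-b|\xi|)/\lambda}. \tag{8}$$

Fourier inversion of $y\mapsto u(x-y)e^{-y^2/2}$ at $y=0$ gives $u=\int u*g_\xi\,d\xi$. Set

$$\omega=2\theta b/\tau^2,\qquad W=\int_{|\xi|\le\omega}u*\tilde g_\xi\,d\xi.$$

The function $W$ is real by conjugate symmetry. Moreover,

$$S_\tau W-u=-\int_{|\xi|>\omega}u*g_\xi\,d\xi,$$

so (8) gives the second claim.

For $|\xi|\le\omega$, (8) bounds $|u*(\tilde g_\xi-g_\xi)|/u$ by $Ce^{-(1-\theta)b|\xi|}$. The same ratio is at most $\int|\tilde g_\xi-g_\xi|e^{M|y|}dy$, which tends to zero for each fixed $\xi$. Dominated convergence gives the first claim. ∎

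**A comparison measure.** Put $V=v/a$ and write $h=\varphi_Vu$. Then $u$ is a constant multiple of $Z_\sigma^a$. It satisfies the hypothesis of Lemma 2 for any fixed $b<\delta$, with $M=\max_j|m_j|$.

Let $\kappa=1-\sigma^2/V$ and $\tau=\sigma/\sqrt\kappa$. Take $W$ from Lemma 2 and define

$$\nu(x)=\varphi_{V-\sigma^2}(x)\,W(x/\kappa)>0.$$

The identity $\varphi_{\sigma^2}(x-y)\varphi_{V-\sigma^2}(y)=\varphi_V(x)\varphi_{\kappa\sigma^2}(y-\kappa x)$ gives $S\nu=\varphi_VS_\tau W$. Consequently,

$$\varepsilon:=\sup|S\nu-h|\le Ce^{-2\theta b^2\kappa/\sigma^2}. \tag{9}$$

Both $\nu$ and $\mu_1=hp_0/Sp_0$ converge pointwise to $p_0^a$. Both lie between $ce^{-Cx^2}$ and $Ce^{-cx^2}$; for $\mu_1$, use $p_0/Sp_0\le\sqrt v$. By dominated convergence,

$$B(\nu,\mu_1)\to0,\qquad E(\nu)\to-\tfrac12\int p_0^{2a},\qquad E(\mu_1)\to-\tfrac12\int p_0^{2a}. \tag{10}$$

**Proof of (a).** Choose $b<\delta$ and $\theta<1$ with $2\theta b^2>A$. By (9), $K\varepsilon\to0$. The masses are bounded, so (6) and (10) give

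$$\int h(\sqrt\nu-\sqrt{\mu_K})^2\to0.$$

Since $h$ is uniformly bounded below on each compact set, $\mu_K\to p_0^a$ locally in $L^1$. Uniform tightness extends this to $L^1(\mathbb R)$. Normalizing proves (a).

**Proof of (d).** Fix any $b<\delta$ and $\theta<1$. Expand $E$ around $\nu$ and use $E(\mu_K)\le E(\mu_1)$. With Plancherel's identity, this gives

$$\|S(\mu_K-\nu)\|_2^2\le\langle S(\mu_K-\nu),\mu_K-\nu\rangle\le2\big(E(\mu_1)-E(\nu)\big)+C\varepsilon\to0.$$

By (9), $S\mu_K\to p_0^a$ locally in $L^1$. Tightness and normalization prove (d).

### D.3 Failure above the threshold

Recall that $f=S\mu_\infty-h$ is nonnegative on $\mathbb R$. We first show that $p_K$ concentrates where $f$ is very small. We then show that the branch point of $h$ prevents $f$ from being that small on most of the line.

**Concentration.** For $K\ge2$, take $\nu'=S_{1/K}\mu_\infty$. Smoothing does not increase the quadratic part of $E$, and $h$ is Lipschitz. Hence $E(\nu')\le E(\mu_\infty)+C/K$.

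We have $\nu'\le CK$, and $h|\log p_0|$ is bounded, so $B(\nu',p_0)\le C\log K$. Also $E(p_0)-E(\mu_K)\le C$. Summing (3) and using monotonicity gives

$$E(\mu_K)-E(\mu_\infty)\le C\frac{\log K}K.$$

By convexity and (4), the left side is at least $\langle f,\mu_K\rangle$. By (10), $E(\mu_K)\le E(\mu_1)\le-c$, so the mass of $\mu_K$ is bounded below. Markov's inequality now shows that, for each fixed $A_1\in(0,A)$,

$$p_K(N)\to0,\qquad N:=\{x\in\mathbb R:f(x)>e^{-A_1/\sigma^2}\}. \tag{11}$$

**The branch point.** The Gaussian kernel satisfies $|S\mu_\infty(x+iy)|\le e^{y^2/(2\sigma^2)}S\mu_\infty(x)$. In particular,

$$|f(z)|\le e^{\delta^2/\sigma^2}\qquad(0\le\operatorname{Im}z\le\delta/2). \tag{12}$$

**Lemma 3.** For every $A_0>2\delta^2$ there is $R$ such that, for each fixed $y\in(0,\delta/2)$ and all small $\sigma$,

$$\max_{|x|\le R}|f(x+iy)|>e^{-A_0/\sigma^2}.$$

*Proof.* Choose $\beta\in(2\delta,A_0/\delta)$. Then choose $\Lambda>0$ so small that

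$$\beta\delta+\Lambda\delta^2<A_0,\qquad \tfrac12\beta^2-\beta(\beta-\delta)+\Lambda(\beta-\delta)^2<0. \tag{13}$$

Use the test function

$$w(z)=\exp\frac{i\beta(z-z_\sigma)-\Lambda(z-z_\sigma)^2}{\sigma^2}.$$

In the coordinates $z=z_\sigma+s+it$, its modulus is $e^{(-\beta t+\Lambda t^2-\Lambda s^2)/\sigma^2}$. Choose $R>|x_0|+1$ with $\Lambda(R-|x_0|-1)^2>A_0+\delta^2$.

Suppose the conclusion fails along a sequence $\sigma\to0$. We estimate

$$J=\int_{\operatorname{Im}z=y}h(z)w(z)\,dz$$

in two ways.

*Upper bound.* Write $h=S\mu_\infty-f$. On the line of integration, $|w|\le e^{(\beta\delta+\Lambda\delta^2-\Lambda s^2)/\sigma^2}$. The integral of $fw$ over $|\operatorname{Re}z|\le R$ is $O(e^{-c/\sigma^2})$, by our supposition and the first inequality in (13). The rest of that integral obeys the same bound, by (12) and the choice of $R$.

The function $S\mu_\infty$ is entire, so its contour can be moved to $\operatorname{Im}z=\beta$. There the second inequality in (13) bounds the integral of $wS\mu_\infty$ by $O(e^{-c/\sigma^2})$. Thus $|J|=O(e^{-c/\sigma^2})$.

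*Lower bound.* Fix $\ell\in(0,\delta/4)$ so small that $\Lambda\ell\le\beta/2$ and $z_\sigma$ is the only zero of $Sp_0$ in the square $|s|,|t|\le2\ell$. Fix $\eta\in(0,\ell)$ with $\beta\eta+\Lambda\eta^2<\Lambda\ell^2$. Deform the contour of $J$ so that it consists of:

- the rays $t=-\eta$, $|s|\ge\ell$;
- the sides $s=\pm\ell$, $-\eta\le t\le\ell$;
- the top $t=\ell$, $0<|s|\le\ell$;
- both banks of the slit $s=0$, $0\le t\le\ell$.

By Appendix D.1, $h$ continues analytically to the region swept out and is uniformly bounded there. The first three parts contribute $O(e^{-c/\sigma^2})$, by the choices of $\ell$ and $\eta$.

Near $z_\sigma$, write $Sp_0(z)=(z-z_\sigma)P_\sigma(z)$. The functions $P_\sigma$ are zero-free in the square and converge uniformly, with $P_\sigma(z_\sigma)\to p_0'(z_0)\ne0$. The values of $h$ on the two banks differ by the factor $e^{2\pi ia}\ne1$. So the contribution of the slit has modulus

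$$|1-e^{2\pi ia}|\,\Big|\int_0^\ell t^aP_\sigma(z_\sigma+it)^a\,e^{(-\beta t+\Lambda t^2)/\sigma^2}\,dt\Big|.$$

Substitute $t=\sigma^2t'$. By dominated convergence, this expression is asymptotic to a positive constant times $\sigma^{2+2a}$. That contradicts the upper bound. ∎

**From the real axis to the strip.** Let $\varpi(z)$ be the harmonic measure of $\mathbb R\setminus N$ at $z$, in the strip $0<\operatorname{Im}z<\delta/2$.

We use the two-constants theorem [16]. If an analytic function, continuous up to the boundary, is bounded by $M_2$ throughout the strip and by $M_1$ on a boundary set of harmonic measure $\varpi(z)$, then its modulus at $z$ is at most $M_1^{\varpi(z)}M_2^{1-\varpi(z)}$. With (12), this gives

$$\sigma^2\log|f(z)|\le-A_1\varpi(z)+\delta^2\big(1-\varpi(z)\big). \tag{14}$$

**Proof of (b).** Fix $2\delta^2<A_0<A_1<A$, and let $R$ be given by Lemma 3. Choose $y\in(0,\delta/2)$ with

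$$A_1(1-2y/\delta)-2y\delta>A_0.$$

Suppose $\mathrm{TV}(p_K,p^*)\to0$ along a subsequence. By (11), $p^*(N)\to0$. Since $p^*$ is positive and continuous, the length of $N$ in every bounded interval tends to zero.

The whole real axis has harmonic measure $1-2y/\delta$ at height $y$. Hence $\varpi(x+iy)\to1-2y/\delta$ uniformly for $|x|\le R$. Then (14) contradicts Lemma 3.

**Proof of (c).** Let $R$ be given by Lemma 3 for $A_0=3\delta^2$. Suppose $\mathrm{TV}(p_K,p^*)\le1-c_0$ along a subsequence, with $c_0>0$. For every fixed $A_1$, (11) gives $p^*(\mathbb R\setminus N)\ge c_0/2$ eventually.

Since $p^*$ is bounded, $\mathbb R\setminus N$ has length bounded below inside a fixed interval. The Poisson kernel of the strip is positive and continuous. Therefore $\varpi(x+i\delta/4)\ge c_1>0$ for $|x|\le R$, with $c_1$ independent of $A_1$. Taking $A_1>4\delta^2/c_1$ in (14) contradicts Lemma 3. ∎

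## E Proof for Theorem 5

Adding a constant to $r$ does not change $p_K$ or $p^*$, so assume $|r|\le\pi$. Then $h=e^r$ is bounded above and below and is Lipschitz, all with absolute constants. Also $\mu_1=h$. Put

$$\omega=\frac{\sqrt{\log K}}\sigma,\qquad \vartheta=\frac K\omega=\frac{K\sigma}{\sqrt{\log K}}\ge\sigma.$$

**Upper bound.** We may assume that $\vartheta$ is below a small absolute constant. Fix a smooth even function $\chi$ supported in $[-1,1]$, with $\chi(0)=1$. Let $\Psi$ be the function on $\mathbb R$ whose Fourier transform is $\chi(\xi/\omega)e^{\sigma^2\xi^2/2}$. Set $\nu=h*\Psi$, viewing $h$ as periodic.

In the variable $s=\xi/\omega$, this transform is $\chi(s)K^{s^2/2}$. Its $C^3$ norm is at most $C\sqrt K(1+\log K)^3\le CK$. Three integrations by parts give

$$|\Psi(y)|\le\frac{CK\omega}{1+|\omega y|^3},\qquad\text{so}\qquad\int|y\Psi(y)|\,dy\le C\vartheta.$$

The kernel $S\Psi$ has transform $\chi(\xi/\omega)$, so its first absolute moment is $C/\omega$. Both kernels integrate to one. Since $h$ is Lipschitz,

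$$\|\nu-h\|_\infty\le C\vartheta,\qquad \|S\nu-h\|_\infty\le C/\omega.$$

In particular, $\nu\ge h/2$ and $B(\nu,\mu_1)\le C\vartheta^2$. By convexity,

$$E(\mu_1)-E(\nu)\le\langle Sh-h,h-\nu\rangle\le C\sigma\vartheta\le C\vartheta^2.$$

Let $D=\max_{1\le k\le K}\|\nu-\mu_k\|_1$. The masses are bounded by (5), so Cauchy–Schwarz gives

$$\|\nu-\mu_k\|_1^2\le C\int h(\sqrt\nu-\sqrt{\mu_k})^2.$$

Applying (6) at each $k\le K$ yields $D^2\le C\vartheta^2+C\vartheta D$. Hence $D\le C\vartheta$ and $\|\mu_K-h\|_1\le C\vartheta$. Normalizing proves the upper bound.

**Lower bound.** Let $n=\lceil6\omega\rceil\le8\omega$ and $\varepsilon=\min\{1/n,1/K\}$. The reward $r(x)=\varepsilon\cos nx$ is 1-Lipschitz. All iterates have period $2\pi/n$, and

$$p_k\propto e^{kr+e_k},\qquad e_k=-\sum_{j<k}\log Sp_j.$$

We show by induction that $\|e_k\|_\infty\le k\varepsilon/(10K)$ for $k\le K$. This holds at $k=0$. If it holds at $k$, then $\|kr+e_k\|_\infty\le1.1K\varepsilon$. Since $K\varepsilon\le1$,

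$$\|p_k-1\|_\infty\le e^{2.2K\varepsilon}-1\le9K\varepsilon.$$

Only nonzero frequencies divisible by $n$ occur in $p_k-1$, and $e^{-\sigma^2n^2/2}\le K^{-18}$. Therefore

$$\|Sp_k-1\|_\infty\le18K\varepsilon\sum_{j\ge1}K^{-18j^2}\le19\varepsilon K^{-17}.$$

It follows that $\|\log Sp_k\|_\infty\le38\varepsilon K^{-17}\le\varepsilon/(10K)$, which completes the induction.

For some constant $b$, we now have

$$\log(p_K/p^*)=(K-1)\varepsilon\cos nx+e_K+b,\qquad\|e_K\|_\infty\le\varepsilon/10.$$

Consider the set $\{\cos nx\ge1/2\}$ if $b\ge0$, and the set $\{\cos nx\le-1/2\}$ otherwise. It has uniform measure $1/3$, and on it $|\log(p_K/p^*)|\ge0.4(K-1)\varepsilon$. Since $p^*\ge e^{-1}$ and $K\varepsilon\le1$,

$$\mathrm{TV}(p_K,p^*)\ge cK\varepsilon\ge c\min\{1,\vartheta/8\}.$$

This proves the lower bound. ∎
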